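# The Rademacher Complexity of Linear Transformation Classes: Sharp Constants and the Number of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the empirical and expected Rademacher complexity of an arbitrary class of linear transformations from a Hilbert space to $\mathbb R^m$ by a covariance term with constant one and a dimension free remainder. The remainder has the optimal worst-case order for every unitarily invariant norm. The logarithm of the number of tasks in known trace norm bounds is replaced by the logarithm of the coherence of the class. At coherence one only second moments are needed, and the bound is the Marchenko–Pastur edge with its exact constants.

## 1 Introduction

Linear multi-task learning selects $m$ linear predictors under a joint constraint, such as a common subspace [1] or a bound on a matrix norm. Its generalization guarantees have two parts. One persists as $m\to\infty$ and is governed by the covariance of the data. The other is the price of learning the shared structure, and it tells us how many tasks are needed.

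Maurer [14] gave dimension free bounds of this kind for Schatten norms, with a second part of order $m^{-1/4}$. He asked whether this rate is necessary, and whether his bound extends from exponents $p\ge4$ to $2<p<4$. For the trace norm, Maurer and Pontil [15] obtained the order $\sqrt{\ln(mn)/m}$. For subspace learning the logarithm of $m$ is avoided in [13] and [16] at the cost of a larger limit, and in [17] at the cost of a worse dependence on the subspace dimension. Bounds based on strong convexity and on localization appear in [9] and [22].

This paper keeps the limit of [14] and determines the optimal order of the second part. It identifies the property of a class which causes the logarithm, and it gives exact constants when the logarithm is absent.

### 1.1 Multi-task learning and its complexity measure

Let $H$ be a real separable Hilbert space. Task $l\in\{1,\dots,m\}$ supplies inputs $\mathbf X^l=(X^l_1,\dots,X^l_n)\in H^n$. A bounded linear map $V:H\to\mathbb R^m$ is identified with the vectors $v^1,\dots,v^m$ for which $(Vx)_l=\langle v^l,x\rangle$.

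**Definition 1.** Let the $\sigma_i^l$ be independent uniform signs, independent of the data. For a class $\mathcal F$ of such maps put
$$\hat{\mathcal R}(\mathcal F)(\mathbf x)=E_\sigma\sup_{V\in\mathcal F}\frac2{mn}\sum_{l,i}\sigma_i^l\langle v^l,x_i^l\rangle,\qquad \mathcal R(\mathcal F)=E\,\hat{\mathcal R}(\mathcal F)(\mathbf X).$$

The following known result turns bounds on these quantities into learning guarantees.

**Theorem 1** ([1], [13], [14]). *Suppose that the tasks are independent and that $(X_i^l,Y_i^l)_{i\le n}$ is an iid sample of $(X^l,Y^l)\in H\times\{-1,1\}$. Let $\phi(t)=\min\{1,(1-t)_+\}$. With probability at least $1-\delta$, every $V\in\mathcal F$ satisfies*
$$\frac1m\sum_l\Pr\{\operatorname{sgn}\langle v^l,X^l\rangle\ne Y^l\}\le\frac1{mn}\sum_{l,i}\phi\big(Y_i^l\langle v^l,X_i^l\rangle\big)+\hat{\mathcal R}(\mathcal F)(\mathbf X)+\sqrt{\frac{9\ln(2/\delta)}{2mn}}.$$

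From now on we assume only that the blocks $\mathbf X^1,\dots,\mathbf X^m$ are independent. The covariance operator $C$ is defined by
$$\langle Cx,x\rangle=\frac1{mn}\sum_{l,i}E\langle X_i^l,x\rangle^2 .$$
Deterministic data are a special case, in which $\mathcal R$ is the empirical complexity and $C$ the empirical covariance. Each upper bound below is therefore both an empirical and an expected bound.

### 1.2 The bounds

Throughout, $p\in[2,\infty]$ and $q\in[1,2]$ are conjugate exponents, and $\|\cdot\|_p$ is the Schatten norm. For data in the unit ball and $p\ge4$, part (II) of the main theorem of [14] reads
$$\mathcal R(\mathcal F)\le\frac2{\sqrt n}\sup_{V\in\mathcal F}\frac{\|V\|_q}{\sqrt m}\sqrt{\|C\|_{p/2}+\sqrt{3/m}}\tag{1}$$
for iid samples, with $2$ in place of $3$ for fixed data. Part (I) of that theorem concerns ellipsoids. It is an equality for orthonormal data, so we leave it aside.

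We need three definitions.

- The *coherence* of $V\neq0$ is
$$\kappa_q(V)=m\max_l\frac{\langle(VV^*)^{q/2}e^l,e^l\rangle}{\|V\|_q^q}\in[1,m],$$
where $(e^l)$ is the canonical basis of $\mathbb R^m$. We set $\kappa_q(0)=1$. The coherence is the largest share of one task in $\|V\|_q^q$, relative to the average share. For partial isometries it is the coherence of Candès and Recht [6].
- For an integer $k$, let $\gamma_k(V)$ be the maximum of $\|\Lambda V\|_1$ over diagonal matrices $\Lambda$ with $\frac1m\sum_l\Lambda_{ll}^{2k}\le1$.
- A norm $\Phi$ on $\mathbb R^m$ is *symmetric* if it is invariant under permutations and sign changes. Its dual is $\Phi^*$, and $\|T\|_\Phi$ is $\Phi$ applied to the $m$ largest singular values of $T$.

**Theorem 2.** *Let $\mathcal F$ be any set of bounded linear transformations $V:H\to\mathbb R^m$, and suppose $\|X_i^l\|\le1$.*

*(I) For every $p\in[2,\infty]$, with $\kappa=\sup_{V\in\mathcal F}\kappa_q(V)$,*
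$$\mathcal R(\mathcal F)\le\frac2{\sqrt n}\sup_{V\in\mathcal F}\frac{\|V\|_q}{\sqrt m}\left(\sqrt{\|C\|_{p/2}}+m^{1/p}\sqrt{\frac{\min\{1+9\ln\kappa,\ 8p\}}m}\right).$$

*(II) For every integer $k\ge2$,*
$$\mathcal R(\mathcal F)\le\frac2{\sqrt n}\left(\sup_{V\in\mathcal F}\frac{\|VC^{1/2}\|_1}{\sqrt m}+\sqrt{\frac{8k}m}\,\sup_{V\in\mathcal F}\frac{\gamma_k(V)}{\sqrt m}\right).$$

*(III) For every symmetric norm $\Phi$, with $h_j=\sqrt{1+\ln(m/j)}$ and $h=(h_1,\dots,h_m)$,*
$$\mathcal R(\mathcal F)\le\frac2{\sqrt n}\sup_{V\in\mathcal F}\frac{\|V\|_{\Phi^*}}{\sqrt m}\left(\|C^{1/2}\|_\Phi+\frac{8\,\Phi(h)}{\sqrt m}\right).$$

The coherence bound in (I) comes from a result which does not need bounded data. Put
$$\nu_k=\Big(\frac1m\sum_lE\Big(\frac1n\sum_i\|X_i^l\|^2\Big)^k\Big)^{1/k},\qquad\text{so that }\nu_1=\operatorname{tr}C .$$

**Theorem 3.** *Let $k\ge1$ be an integer with $\nu_k<\infty$. Suppose that every $V\in\mathcal F$ factors through some Euclidean space as $V=ST$, with*
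$$\|S\|_2^2\le m,\qquad\max_l\|S^*e^l\|^2\le\kappa,\qquad\|TC^{1/2}\|_2\le\alpha,\qquad\|T\|_2\le\beta .$$
*Then*
$$\mathcal R(\mathcal F)\le\frac2{\sqrt n}\left(\alpha+\beta\sqrt{\frac{(3k-2)\,\kappa^{1/k}\,\nu_k}m}\right).$$

For the converse, let $\mathcal F_{q,\kappa}=\{V:\|V\|_q=\sqrt m,\ \kappa_q(V)\le\kappa\}$.

**Theorem 4.** *Let $\dim H=\infty$. The following hold with an absolute constant $c>0$.*

*(i) For all $m$, $p\in(2,\infty]$ and $\kappa\in[1,m]$ there are $n$ and fixed unit vectors $x_i^l$ with*
$$\mathcal R(\mathcal F_{q,\kappa})\ge\frac2{\sqrt n}\left(\sqrt{\|C\|_{p/2}}+c\,m^{1/p}\sqrt{\frac{\min\{1+\ln\kappa,\ p\}}m}\right).$$

*(ii) For all $m$ and every symmetric norm $\Phi$ there are $n$ and fixed unit vectors $x_i^l$ with*
$$\mathcal R\big(\{V:\|V\|_{\Phi^*}\le\sqrt m\}\big)\ge\frac2{\sqrt n}\left(\|C^{1/2}\|_\Phi+\frac{c\,\Phi(h)}{\sqrt m}\right).$$

*(iii) Let the $X_i^l$ be iid and uniform on the unit sphere of an $N$-dimensional subspace. Let first $n\to\infty$, and then $m,N\to\infty$ with $N/m$ tending to any number in $(0,\infty)$. For $p=\infty$ and $\mathcal F=\mathcal F_{1,1}$, the ratio of the two sides of Theorem 2 (I) tends to one.*

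### 1.3 Interpretation and comparison

**The trace norm.** For $p=\infty$, the last factor in Theorem 2 (I) is
$$\sqrt{\|C\|_\infty}+\sqrt{(1+9\ln\kappa)/m}.$$
Since $\kappa\le m$, the order is never worse than in [15]. It is strictly better when $\ln\kappa=o(\ln (mn))$, and it is $m^{-1/2}$ for bounded coherence. The logarithm is thus caused by transformations which spend their norm on a small fraction of the tasks.

At $\kappa=1$ and $C=I/N$, the factor is $N^{-1/2}+m^{-1/2}$. This is the asymptotic norm of an $m\times N$ standard Gaussian matrix, divided by $\sqrt{mn'}$ with $n'=N$. Here it holds for all finite $m$ and $n$, with no error term, and for tasks with different distributions.

**Subspace learning.** Let $\mathcal F$ consist of all $V$ of rank at most $d$ with $\max_l\|v^l\|\le B$. Take for $T$ the coordinate map of an orthonormal basis of $\operatorname{span}(v^l)$, multiplied by $B$. If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $C$, Theorem 3 with $k=\kappa=1$ gives
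$$\mathcal R(\mathcal F)\le\frac{2B}{\sqrt n}\left(\sqrt{\lambda_1+\dots+\lambda_d}+\sqrt{\frac{d\operatorname{tr}C}m}\right).\tag{2}$$
This requires only second moments, whereas the proof of (1) requires fourth moments. For data on the sphere of $\mathbb R^N$, (2) is within a factor two of its limit once $m\ge N$. The number of tasks needed for this is of order $N^2$ in [14], $N\ln(Nn)$ in [15] and $Nd$ in [17].

**The questions of [14].** For fixed $2<p<\infty$, the optimal additive remainder has order $m^{1/p-1/2}$. The rate $m^{-1/4}$ is therefore necessary at $p=4$ and improvable for every $p>4$. Inequality (1) is false for $2<p<4$, since it would contradict Theorem 4 (i) for large $m$.

**General classes.** Part (II) assumes no invariance of $\mathcal F$. Its first term retains the position of the class relative to the covariance, which is lost when $V$ and $C$ are separated by Hölder's inequality.

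**Related methods.** For fixed finite $p$, the exponent $1/p-1/2$ can also be reached through noncommutative Rosenthal inequalities [8]. At coherence one, logarithms can also be avoided through Grothendieck's inequality, as for the max-norm in [20], but with larger constants. The inequalities of [2] have sharp leading constants for Gaussian matrices, with error terms containing powers of the logarithm of the dimension. Our contributions are the exact constants, the optimal dependence on $\kappa$, $p$ and $\Phi$, and the general inequality (II).

The proof uses the barrier method of Batson, Spielman and Srivastava [4], which Srivastava and Vershynin [21] applied to random vectors. The idea of making an inverse barrier decrease in expectation comes from the randomized sparsification algorithms of Lee and Sun [11] and of Cohen, Musco and Pachocki [7]. Rescaling rows to regularize a random matrix appears in [10] and [19].

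Section 2 collects preliminaries. Section 3 constructs weights for the tasks and proves Theorem 3. Section 4 makes the weights independent of scale and completes the proof of Theorem 2. Section 5 proves Theorem 4.

## 2 Definitions, norms and Rademacher sums

We write $\mu_1(T)\ge\mu_2(T)\ge\dots$ for singular values, $\preceq$ for the order of self-adjoint operators, and $\|Z\|_{L_k}=(E|Z|^k)^{1/k}$. For $x\in H$ let $Q_xz=\langle z,x\rangle x$. Put
$$w^l=\sum_i\sigma_i^lX_i^l,\qquad\Sigma_l=EQ_{w^l}=\sum_iEQ_{X_i^l},\qquad\Sigma=\sum_l\Sigma_l=mnC .$$
Let $W:H\to\mathbb R^m$ have the components $w^l$. Then
$$\mathcal R(\mathcal F)=\frac2{mn}E\sup_{V\in\mathcal F}\operatorname{tr}(W^*V).\tag{3}$$
By *task $l$* we mean the variables $(X_i^l,\sigma_i^l)_{i\le n}$.

We use three standard facts [5].

- Hölder's inequality: $\|ST\|_1\le\|S\|_q\|T\|_p$.
- Duality: $\|W\|_\Phi=\sup\{\operatorname{tr}(W^*V):\|V\|_{\Phi^*}\le1\}$.
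- Ky Fan's principle: if $s,t\in\mathbb R^m$ are nonnegative and nonincreasing, and $\sum_{i\le j}s_i\le\sum_{i\le j}t_i$ for all $j$, then $\Phi(s)\le\Phi(t)$.

For real $c_i$, Khintchine's inequality gives $E(\sum_i\sigma_ic_i)^{2j}\le(2j-1)!!\,(\sum_ic_i^2)^j$. Since $(2k-1)!!\le k^k$, expansion in an orthonormal basis and Minkowski's inequality give, for fixed $x_i\in H$,
$$\Big\|\,\big\|\textstyle\sum_i\sigma_ix_i\big\|^2\Big\|_{L_k}\le k\sum_i\|x_i\|^2 .\tag{4}$$

**Lemma 1.** *Let $z=\sum_i\sigma_ic_i$ and $u=\sum_ic_i^2\le\tau$. For an integer $k\ge1$ put $\epsilon=(1+2(k-1)\tau)^{-1}$. Then $E(1+\epsilon z^2)^k\le1+ku$.*

*Proof.* The expectation is at most $1+\sum_{j=1}^kt_j$, where $t_j=\binom kj(2j-1)!!\,(\epsilon u)^j$. For $1\le j<k$,
$$t_{j+1}=\frac{(k-j)(2j+1)}{j+1}\,\epsilon u\,t_j\le2(k-1)\epsilon\tau\,t_j=(1-\epsilon)t_j .$$
Hence $\sum_jt_j\le t_1/\epsilon=ku$. $\square$

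The next lemma extends an inequality from rank one to all transformations. The simultaneous diagonalization in its proof is borrowed from the operator space Grothendieck theorem of Pisier and Shlyakhtenko [18].

**Lemma 2.** *Let $D$ be a positive definite $m\times m$ matrix such that*
$$\langle a,Wx\rangle\le\|a\|\,\|\Sigma^{1/2}x\|+\|D^{1/2}a\|\,\|x\|\qquad\text{for all }a\in\mathbb R^m,\ x\in H.\tag{5}$$
*Then $\operatorname{tr}(W^*V)\le\|V\Sigma^{1/2}\|_1+\|D^{1/2}V\|_1$ for every $V:H\to\mathbb R^m$.*

*Proof.* Let $V$ have rank $d\ge1$, and put $K=(\Sigma+\epsilon I)^{1/2}$ with $\epsilon>0$. The singular value decompositions of $VK$ and $D^{1/2}V$ yield factorizations $V=S_1T_1=S_2T_2$ through $\mathbb R^d$ with
$$\|S_1\|_2\|T_1K\|_2=\|VK\|_1,\qquad\|D^{1/2}S_2\|_2\|T_2\|_2=\|D^{1/2}V\|_1 .$$
The maps $S_1,S_2$ are injective and have the same range. So $S_2=S_1L$ and $T_2=L^{-1}T_1$ for an invertible $L$. An orthogonal change of coordinates in $\mathbb R^d$, made separately in each factorization, preserves the displayed identities. By the singular value decomposition of $L$, we may therefore take $L$ diagonal with positive entries $L_j$.

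Let $a_j$ be the columns of $S_1$ and $x_j$ the rows of $T_1$. By (5),
$$\operatorname{tr}(W^*V)=\sum_j\langle a_j,Wx_j\rangle\le\sum_j\|a_j\|\,\|Kx_j\|+\sum_j\|D^{1/2}L_ja_j\|\,\|L_j^{-1}x_j\| .$$
By Cauchy–Schwarz this is at most $\|VK\|_1+\|D^{1/2}V\|_1$. Let $\epsilon\to0$. $\square$

## 3 Reweighting the tasks

We shrink each $Q_{w^l}$ by a random factor, so that the sum stays below $\Sigma+M$ for every realization of the data. Here $M$ is a prescribed margin.

Fix an integer $k\ge1$, a number $b>0$ and a deterministic bounded operator $M\succeq bI$. Starting from $R_0=M^{-1}$, define for $l=1,\dots,m$
$$P_l=(R_{l-1}^{-1}+\Sigma_l)^{-1},\qquad\tau_l=\sum_i\langle P_lX_i^l,X_i^l\rangle,\qquad\epsilon_l=\frac1{1+2(k-1)\tau_l},$$
$$R_l=P_l+\epsilon_lQ_{P_lw^l},\qquad y_l=\langle P_lw^l,w^l\rangle+2(k-1)\tau_l .$$
The operators $P_l$ and $R_l$ are positive, bounded and boundedly invertible. Both $R_{l-1}$ and $P_l$ depend only on the tasks preceding $l$. Since $P_l\preceq R_{l-1}$,
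$$0\le y_l\le\langle R_{l-1}w^l,w^l\rangle+2(k-1)\sum_i\langle R_{l-1}X_i^l,X_i^l\rangle .\tag{6}$$

**Lemma 3.** *(i) For every $l$,*
$$R_l^{-1}=M+\sum_{r\le l}\Big(\Sigma_r-\frac{Q_{w^r}}{1+y_r}\Big).\qquad\text{In particular}\quad\sum_{l=1}^m\frac{Q_{w^l}}{1+y_l}\preceq\Sigma+M .$$

*(ii) For every $l$ and $x\in H$, $\ \|\langle R_lx,x\rangle\|_{L_k}\le\langle M^{-1}x,x\rangle$.*

*(iii) With $\zeta_l=\sum_i\|X_i^l\|^2$, we have $\|y_l\|_{L_k}\le(3k-2)\|\zeta_l\|_{L_k}/b$.*

*Proof.* (i) The Sherman–Morrison formula gives
$$R_l^{-1}=P_l^{-1}-\frac{Q_{w^l}}{\epsilon_l^{-1}+\langle P_lw^l,w^l\rangle}=R_{l-1}^{-1}+\Sigma_l-\frac{Q_{w^l}}{1+y_l}.$$
Iterate, and use $R_m^{-1}\succeq0$ for the second statement.

(ii) Let $x\ne0$ and condition on the tasks preceding $l$. Then $P=P_l$ and $g=\langle Px,x\rangle>0$ are fixed, and
$$\langle R_lx,x\rangle=g(1+\epsilon_lz^2),\qquad z=\sum_i\sigma_i^lc_i,\qquad c_i=\langle X_i^l,Px\rangle/\sqrt g .$$
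Cauchy–Schwarz for the form $\langle P\cdot,\cdot\rangle$ shows that $u=\sum_ic_i^2\le\tau_l$. Apply Lemma 1 for fixed $\mathbf X^l$, and then average over $\mathbf X^l$. Writing $E_l$ for the expectation in task $l$, we obtain
$$E_l\langle R_lx,x\rangle^k\le g^k(1+kE_lu)\le(g+gE_lu)^k=\langle(P+P\Sigma_lP)x,x\rangle^k .$$
Two applications of the resolvent identity give
$$R_{l-1}=P+P\Sigma_lP+P\Sigma_lR_{l-1}\Sigma_lP\succeq P+P\Sigma_lP .$$
Thus $\langle R_lx,x\rangle^k$ is a supermartingale, which proves (ii).

(iii) Condition on task $l$, which is independent of $R_{l-1}$. By (6), (ii) and Minkowski's inequality,
$$E[\,y_l^k\mid\text{task }l\,]^{1/k}\le\frac{\|w^l\|^2+2(k-1)\zeta_l}b .\tag{7}$$
Take $L_k$-norms and use (4). $\square$

*Proof (of Theorem 3).* Use Lemma 3 with $M=bI$, and write $s^l=S^*e^l$. By Cauchy–Schwarz,
$$\operatorname{tr}(W^*V)=\sum_l\langle s^l,Tw^l\rangle\le\Big(\sum_l(1+y_l)\|s^l\|^2\Big)^{1/2}\Big(\sum_l\frac{\|Tw^l\|^2}{1+y_l}\Big)^{1/2}.$$
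By Lemma 3 (i), the last sum is at most $\operatorname{tr}(T(\Sigma+bI)T^*)\le mn\alpha^2+b\beta^2$. The weights $\|s^l\|^2/m$ have sum at most one, and each is at most $\kappa/m$. Hölder's inequality therefore gives
$$\frac1m\sum_ly_l\|s^l\|^2\le\Big(\frac\kappa m\sum_ly_l^k\Big)^{1/k}.$$
The right side does not depend on $V$. By Lemma 3 (iii) its expectation is at most $nL/b$, where $L=(3k-2)\kappa^{1/k}\nu_k$. By Jensen's inequality,
$$E\sup_{V\in\mathcal F}\operatorname{tr}(W^*V)\le\sqrt m\,\Big(\big(1+nL/b\big)\big(mn\alpha^2+b\beta^2\big)\Big)^{1/2}.$$
The infimum over $b>0$ is $\sqrt m\,(\alpha\sqrt{mn}+\beta\sqrt{nL})$. Substitute this in (3). $\square$

*Proof (of the coherence bound in Theorem 2 (I)).* Let $B=\sup_{\mathcal F}\|V\|_q/\sqrt m$, which we may assume finite. Write the singular value decomposition of $V\ne0$ as $Vx=\sum_{j\le d}\mu_j\langle x_j,x\rangle a_j$, where $d\le m$ is the rank. Put $\theta_j=\mu_j/\|V\|_q$.

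Let $S$ have the columns $\sqrt m\,\theta_j^{q/2}a_j$, and let $T$ have the rows $m^{-1/2}\|V\|_q\,\theta_j^{1-q/2}x_j$. Then $V=ST$, $\|S\|_2^2=m$ and $\max_l\|S^*e^l\|^2=\kappa_q(V)$. The exponents $q/(2-q)$ and $p/2$ are conjugate, and the $x_j$ are orthonormal. Hence
$$\|TC^{1/2}\|_2^2\le B^2\sum_j\theta_j^{2-q}\langle Cx_j,x_j\rangle\le B^2\|C\|_{p/2},\qquad\|T\|_2^2\le B^2\sum_j\theta_j^{2-q}\le B^2m^{2/p}.$$

As $\nu_k\le1$, it remains to find $k$ with $(3k-2)e^{t/k}\le1+9t$, where $t=\ln\kappa$. Choose $k\geq 1$ with $k-1\le t\le k$. By convexity it suffices to check the endpoints of this interval. At $t=k$ the inequality follows from $3e<9$. At $t=k-1$ it is an equality if $k=1$, while for $k\ge2$
$$(3k-2)e^{1-1/k}\le e\,\frac{(3k-2)k}{k+1}\le3e(k-1).\qquad\square$$

## 4 Bounding $W$ on all scales

In the last section a single scale $b$ served the whole class. We now want one set of weights which works for all $b$. A union bound over scales would reintroduce a factor growing with $m$. We avoid it by choosing the margins so that the upper estimate at one scale is the lower estimate at the next. The fluctuations then form a telescoping sum.

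In this section $\|X_i^l\|\le1$ and $k\ge2$. For each $j\in\mathbb Z$, run the construction of Section 3 with
$$b_j=2^j,\qquad M_j=b_jI+\frac{kn}{b_j}\Sigma,$$
and denote the results by $R_l^{(j)}$ and $y_l^{(j)}$.

**Lemma 4.** *For every $l$ and $x\in H$, $\ \big\|\sup_jb_j\langle R_l^{(j)}x,x\rangle\big\|_{L_k}\le2\|x\|^2$.*

*Proof.* Let $\|x\|=1$ and put
$$Z_j=b_j\langle R_l^{(j)}x,x\rangle,\qquad z_j=\langle(I+kn\Sigma/b_j^2)^{-1}x,x\rangle .$$
The numbers $z_j$ lie in $[0,1]$ and are nondecreasing in $j$. Lemma 3 (ii) says that $EZ_j^k\le z_j^k$. We claim that
$$EZ_j\ge z_{j-1}.\tag{8}$$

Fix $j$ and omit the superscript. For $v\in H$, the Cauchy–Schwarz and Khintchine inequalities give $E_\sigma\|w^r\|^2\langle w^r,v\rangle^2\le3n\sum_i\langle X_i^r,v\rangle^2$. Together with (7) this yields
$$E[y_rQ_{w^r}]\preceq\frac{3n+2(k-1)n}{b_j}\Sigma_r\preceq\frac{3kn}{b_j}\Sigma_r .$$
By Lemma 3 (i),
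$$ER_l^{-1}=M_j+\sum_{r\le l}E\Big[\frac{y_r}{1+y_r}Q_{w^r}\Big]\preceq b_jI+\frac{4kn}{b_j}\Sigma=b_j\Big(I+\frac{kn}{b_{j-1}^2}\Sigma\Big).$$
Call the last operator $K$. For every $v$ we have $\langle R_lx,x\rangle\ge2\langle x,v\rangle-\langle R_l^{-1}v,v\rangle$. Choosing $v=K^{-1}x$ and taking expectations proves (8).

For $Z,z\ge0$ and $k\ge2$,
$$(Z-z)_+^k\le Z^k-z^k-kz^{k-1}(Z-z).$$
This follows from the binomial theorem if $Z\ge z$, and from convexity otherwise. With (8) it gives $E(Z_j-z_{j-1})_+^k\le z_j^k-z_{j-1}^k$. Therefore
$$E\big(\sup_jZ_j-1\big)_+^k\le\sum_{j\in\mathbb Z}\big(z_j^k-z_{j-1}^k\big)\le1,$$
and Minkowski's inequality completes the proof. $\square$

The next statement has the form of Chevet's inequality for Gaussian matrices, but it holds almost surely and for all $V$ at once.

**Theorem 5.** *For every integer $k\ge2$ there is a random positive diagonal matrix $D$ with $\|D_{ll}\|_{L_k}\le8kn$ for all $l$, such that almost surely*
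$$\operatorname{tr}(W^*V)\le\|V\Sigma^{1/2}\|_1+\|D^{1/2}V\|_1\qquad\text{for all }V:H\to\mathbb R^m .$$

*Proof.* Let $\eta_l=\sup_jb_jy_l^{(j)}$. Condition on task $l$, apply Lemma 4 to each term of (6), and then use (4). This gives $\|\eta_l\|_{L_k}\le2(3k-2)n$. Set
$$D_{ll}=\tfrac98(\eta_l+kn),$$
so that $\|D_{ll}\|_{L_k}\le8kn$. By Lemma 2 it suffices to verify (5) for unit vectors $a$ and $x$.

Write $\lambda=\langle\Sigma x,x\rangle$, $u=\sum_l\eta_la_l^2$, $s=kn$ and $\delta=\sqrt{u+s}$. Cauchy–Schwarz and Lemma 3 (i) give, for every $b=b_j$,
$$\langle a,Wx\rangle^2\le\Big(1+\frac ub\Big)\Big(\lambda+b+\frac{s\lambda}b\Big)=\lambda+b+\frac{\delta^2\lambda}b+u+\frac{us\lambda}{b^2}.\tag{9}$$
If $\lambda=0$, let $b\to0$. The right side tends to $u\le\|D^{1/2}a\|^2$.

Otherwise choose $j$ so that $b=\theta\delta\sqrt\lambda$ with $2^{-1/2}\le\theta\le2^{1/2}$. Then $\theta+\theta^{-1}\le2\sqrt{9/8}$. With $t=u/\delta^2\in[0,1]$, the last two terms of (9) sum to at most
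$$u+\frac{2us}{\delta^2}=\delta^2(3t-2t^2)\le\tfrac98\delta^2 .$$
So (9) is at most $(\sqrt\lambda+\sqrt{9/8}\,\delta)^2$. Since $\sqrt{9/8}\,\delta=\|D^{1/2}a\|$, this is (5). $\square$

*Proof (of the remaining parts of Theorem 2).* Let $D_k$ be the matrix of Theorem 5, and put
$$\xi_k=(8kn)^{-1/2}\Big(\frac1m\operatorname{tr}D_k^k\Big)^{1/(2k)},\qquad\text{so that }E\xi_k^{2k}\le1 .$$

(II) By the definition of $\gamma_k$, we have $\|D_k^{1/2}V\|_1\le\sqrt{8kn}\,\xi_k\gamma_k(V)$. Insert this in Theorem 5, and use (3) and $E\xi_k\le1$.

(I) Only the bound with $8p$, for $p<\infty$, remains. Take $k=\max\{2,\lceil p/2\rceil\}$, so that $p/2\le k\le p$. Hölder's inequality gives $\|VC^{1/2}\|_1\le\|V\|_q\|C\|_{p/2}^{1/2}$ and $\gamma_k(V)\le m^{1/p}\|V\|_q$. Now apply (II).

(III) Let $\xi=\sup_{k\ge2}\xi_k$. By Markov's inequality,
$$E\xi\le\frac43+\sum_{k\ge2}\int_{4/3}^\infty t^{-2k}\,dt=\frac43+\frac{\ln7}2-\frac34<2e^{-1/4}.$$
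Fix $j\le m$ and take $k=\lfloor2h_j^2\rfloor$. Then $k\ge2$ and $(m/j)^{1/(2k)}\le e^{1/4}$. Maximizing in Theorem 5 over contractions $V$ of rank at most $j$ gives
$$\sum_{i\le j}\mu_i(W)\le\sum_{i\le j}\mu_i(\Sigma^{1/2})+\sum_{i\le j}\mu_i(D_k^{1/2}).$$
By Hölder's inequality, the last sum is at most
$$j\,(m/j)^{1/(2k)}\sqrt{8kn}\,\xi_k\le4e^{1/4}\sqrt n\,\xi\,jh_j\le4e^{1/4}\sqrt n\,\xi\sum_{i\le j}h_i .$$
Ky Fan's principle and the triangle inequality now yield
$$E\|W\|_\Phi\le\|\Sigma^{1/2}\|_\Phi+8\sqrt n\,\Phi(h).$$
Duality and (3) complete the proof. $\square$

## 5 Optimality

Let $g=(g_1,\dots,g_m)$ be a standard Gaussian vector, and let $g^*$ be the nonincreasing rearrangement of $(|g_l|)$. The expected maximum of $r$ independent Gaussian absolute values is at least a constant multiple of $\sqrt{1+\ln r}$. Applying this to $j$ disjoint groups of $\lfloor m/j\rfloor$ coordinates gives
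$$E\sum_{i\le j}g_i^*\ge c_1\,jh_j\tag{10}$$
with an absolute constant $c_1>0$.

For parts (i) and (ii) we use two data sets.

- **(A)** All $x_i^l$ are orthonormal. Then the $w^l/\sqrt n$ are orthonormal, and $mC$ has $mn$ nonzero eigenvalues, each equal to $1/n$.
- **(B)** $x_i^l=u_l$ for all $i$, where $u_1,\dots,u_m$ are orthonormal. Then $mC$ is a projection of rank $m$, and $(w^l/\sqrt n)_l$ converges in distribution to $(g_lu_l)_l$ as $n\to\infty$.

Second moments are bounded in our uses of the central limit theorem, so expectations of Lipschitz functions converge.

*Proof (of Theorem 4).* (i) Put $\Delta=\frac12\sqrt{mn}\,\mathcal R(\mathcal F_{q,\kappa})-\sqrt{m\|C\|_{p/2}}$. Suppose $j\ge m/\kappa$, and let $V/\sqrt m$ have $j$ orthogonal rows of length $j^{-1/q}$ and all other rows zero. Then $V\in\mathcal F_{q,\kappa}$. We align these rows with the $j$ longest vectors $w^l$.

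For (A), the choice $j=m$ gives
$$\Delta\ge m^{1/p}\big(1-n^{1/p-1/2}\big)\longrightarrow m^{1/p}.$$
For (B), put $t=\min\{p,\ln\kappa\}$ and $j=\lceil me^{-t}\rceil\le2me^{-t}$. Then $j^{1/p}\ge m^{1/p}/e$ and $h_j^2\ge(1+t)/4$. By (10),
$$\liminf_{n\to\infty}\Delta\ge c_1j^{1/p}h_j-m^{1/p}\ge\frac{c_1}{2e}m^{1/p}\sqrt{1+t}-m^{1/p}.$$
The two lower limits have sum at least $\frac{c_1}{2e}m^{1/p}\sqrt{1+t}$. So one of the two data sets satisfies the claim for large $n$.

(ii) By duality, we need a lower bound on $\Delta=E\|W\|_\Phi/\sqrt n-\sqrt m\,\|C^{1/2}\|_\Phi$. As $n\to\infty$, this tends to $\Phi(1,\dots,1)$ for (A) and to $E\Phi(g)-\Phi(1,\dots,1)$ for (B). One of these limits is at least $E\Phi(g)/2$.

From $j!\ge(j/e)^j$ we get $\sum_{i\le j}h_i^2\le2jh_j^2$, and hence $\sum_{i\le j}h_i\le\sqrt2\,jh_j$. Jensen's inequality, (10) and Ky Fan's principle give
$$E\Phi(g)\ge\Phi(Eg^*)\ge c_1\Phi(h)/\sqrt2 .$$

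(iii) As $n\to\infty$, $\sqrt{N/n}\,W$ converges in distribution to a standard Gaussian $m\times N$ matrix $G$, extended by zero to $H$. Since $\|C\|_\infty=1/N$, it suffices to show that
$$E\sup_{V\in\mathcal F_{1,1}}\frac{\operatorname{tr}(G^*V)}{\sqrt m}\ge(1-o(1))\big(\sqrt m+\sqrt N\big).\tag{11}$$
Write $G=(GG^*)^{1/2}U$ with $UU^*=I$. Fix a small $\epsilon>0$, and let $\Pi$ project onto the leading $j=\lfloor\epsilon m\rfloor$ eigenvectors of $GG^*$. With $\theta=\max_l\Pi_{ll}$, put
$$K=\frac{\Pi+\operatorname{diag}(\theta-\Pi_{ll})}{m\theta},\qquad V=\sqrt m\,KU .$$
The matrix $K$ is positive semidefinite, with all diagonal entries equal to $1/m$. Hence $V\in\mathcal F_{1,1}$, and
$$\frac{\operatorname{tr}(G^*V)}{\sqrt m}=\operatorname{tr}\big((GG^*)^{1/2}K\big)\ge\frac j{m\theta}\,\mu_j(G).$$
By rotation invariance, each $\Pi_{ll}$ is distributed as $\sum_{i\le j}g_i^2/\sum_{i\le m}g_i^2$. Chi-square concentration and a union bound show that $j/(m\theta)\to1$ in probability. By the Marchenko–Pastur theorem [12], $\mu_j(G)/(\sqrt m+\sqrt N)$ converges in probability to a constant, and this constant tends to one as $\epsilon\to0$. Fatou's lemma gives (11). $\square$

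## 6 Conclusion

A sequential reweighting of the tasks yields Rademacher bounds for arbitrary linear transformation classes, with constant one on the covariance term and remainders of optimal worst-case order. Two limitations remain.

- The optimality in Theorem 4 (i) and (ii) is over all data, and is up to absolute constants. When $\|C\|_{p/2}\gg m^{-1/2}$, inequality (1) is already close to its limit and can have the smaller remainder. For fixed data and the full trace norm ball, [15] has $2(1+\ln(mn))$ where we have $1+9\ln m$, which is numerically better unless $n$ is large. We do not know the best coefficient of $\ln\kappa$.
- The matrix $D$ in Theorem 5 depends on $k$. We do not know whether a single $D$ with subexponential entries exists. It would merge parts (II) and (III) of Theorem 2 into one inequality.
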